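\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\PASE}{P_{\mathrm{ASE}}}
\newcommand{\gE}{\gamma_{\mathrm{E}}}
\newcommand{\Cb}{\overline{C}}

\title{Capacity Bounds and Asymptotics for a\\Nonlinear Optical Channel with Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-memory Gaussian noise (GN) model of Agrell, Alvarado, Durisi, and Karlsson describes a fiber link by a noise variance that is cubic in the input power averaged over $2N+1$ symbols. Earlier work gave lower bounds on its capacity. Here, a new lower bound and two upper bounds are proved for every $N\ge1$. For fixed $N$ and transmit power $P\to\infty$, they show that the capacity is $\ln\ln P-\ln\ln\ln P+\ln(3/N)-1-\gE+o(1)$ nats per symbol, where $\gE$ is Euler's constant. For fixed $P$ and $N\to\infty$, the capacity converges to the running maximum of the regular GN capacity, provided that the peak signal-to-noise ratio (SNR) is at least $16$ (about $12$~dB). Both results follow from one closed-form approximation. Its error is bounded by a large absolute constant for all parameter values, and it vanishes uniformly in $P$ when both the memory and the peak SNR tend to infinity.
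\end{abstract}

\section{Introduction}\label{sec:intro}

In a coherent fiber link, raising the launch power helps only until the Kerr effect overtakes the amplifier noise. The Gaussian noise (GN) model \cite{splett93,poggiolini12} accounts for this with an additive noise whose variance is cubic in the average transmit power. Its capacity rises to a peak and then falls to zero \cite{splett93,bosco11}. The height of the peak is often called the nonlinear Shannon limit.

Agrell, Alvarado, Durisi, and Karlsson \cite{agrell14} pointed out that a channel law which depends on the statistics of the transmitter is a poor basis for capacity analysis. They replaced the average power by the empirical power in a sliding window of $2N+1$ symbols. Their main result \cite[Th.~3]{agrell14} is a lower bound on the capacity of this \emph{finite-memory GN model}, obtained with one freely distributed amplitude per window. Evaluated numerically, it levels off at a positive rate as the power grows. This leaves open whether the capacity itself levels off, and how it compares with the nonlinear Shannon limit when the memory is long.

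In this paper, the capacity is bounded from both sides for every $N\ge1$. The bounds show that it is approximately the larger of two rates. The first is the running maximum of the regular GN capacity, which Gaussian signaling approaches. The second is a Lambert function of $(\ln P)/N$, and is approached by encoding data in rising and falling \emph{ramps of noise variance}. The approximation error never exceeds an absolute constant, and it tends to zero in three regimes (Theorem~\ref{th:main}):
\begin{itemize}
\item At fixed memory and high power. This gives the capacity expansion up to $o(1)$. Its leading term is at least $2N+1$ times what \cite[Th.~3]{agrell14} can give with any amplitude distribution.
\item At large memory, when the peak signal-to-noise ratio (SNR) is at least $16$ and the power is subexponential in $N$. No coding scheme then exceeds the nonlinear Shannon limit by more than a vanishing amount.
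\item At large memory and large peak SNR, uniformly over all powers.
\end{itemize}

The closest work after \cite{agrell14} is by Shenoy and Sharma \cite{shenoy17}. In 2017, they derived a closed-form lower bound from Gaussian inputs, which improves the curves of \cite{agrell14} and is constant beyond a certain power. They also asked for a computable upper bound. We are not aware of any earlier upper bound for this model. Their result supplies the achievability half of our large-memory limit.

Other fiber models have been studied in the same spirit. Kramer \emph{et al.} \cite{kramer15} gave an upper bound for a cascade of entropy-preserving nonlinear steps with additive noise, a structure that the present model lacks. Secondini and Forestieri \cite{secondini17} showed that several approximate models support arbitrarily high rates, and Secondini \emph{et al.} \cite{secondini21} gave conditions for unbounded growth in a block-memoryless model. Outside fiber optics, memoryless signal-dependent noise is treated in \cite{ghourchian17}, and noise whose variance is linear in past input powers in \cite{koch09}.

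Two of our tools come from the work of Lapidoth and Moser on noncoherent fading \cite{lapidoth03}: log-uniform signal levels, and upper bounds based on an auxiliary output distribution. Double-logarithmic growth and the constant $-1-\gE$ appear there for Rayleigh fading. The additional difficulty here is that a sliding window cannot produce an arbitrary sequence of variances. This restriction causes the triple logarithm and the dependence on $N$.

The models are recalled in Sec.~\ref{sec:model}. The bounds are stated and evaluated in Sec.~\ref{sec:capacity} and discussed in Sec.~\ref{sec:conclusions}. The appendices contain the proofs.

\emph{Notation:} Rates are in nats per symbol unless bits are specified. Vectors are boldface, $\bX_1^n=(X_1,\dots,X_n)$, and $\bY_{\mc J}=(Y_k)_{k\in\mc J}$. Entropy, differential entropy, and mutual information are $H$, $h$, and $I$. The circularly symmetric complex Gaussian law is $\mc{CN}$, and $\gE=0.5772\ldots$ is Euler's constant. A \emph{run} is a maximal interval of consecutive indices with a given property.

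\section{Channel Modeling}\label{sec:model}

\subsection{The Regular GN Model}

Let $\PASE>0$ be the amplifier noise power and $\eta>0$ the nonlinear interference coefficient. At transmit power $P>0$, the regular GN model has capacity
\begin{equation}
C_{\mathrm{GN}}(P)=\ln\left(1+\frac{P}{\PASE+\eta P^3}\right).
\end{equation}
The optimal power, the peak SNR, and the nonlinear Shannon limit are, respectively,
\begin{equation}
P_*=\left(\frac{\PASE}{2\eta}\right)^{1/3},\qquad
\Gamma=\frac{2P_*}{3\PASE},\qquad C_*=\ln(1+\Gamma).
\end{equation}
The running maximum of $C_{\mathrm{GN}}$ is
\begin{equation}
\Cb(P)\triangleq C_{\mathrm{GN}}(\min\{P,P_*\}).
\end{equation}

\subsection{The Finite-Memory GN Model}

Throughout the paper, $N\ge1$ and $M\triangleq2N+1$. The model of \cite{agrell14} is
\begin{equation}\label{eq:model}
Y_k=x_k+\sigma_kZ_k,\qquad \sigma_k^2=\PASE+\eta s_k^3,\qquad
s_k=\frac1M\sum_{i=k-N}^{k+N}|x_i|^2,
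\end{equation}
where the $Z_k$ are independent $\mc{CN}(0,1)$ variables, independent of the input. We call $\{k-N,\dots,k+N\}$ the \emph{window} of $k$. Inputs outside the codeword are zero.

\section{Channel Capacity}\label{sec:capacity}

We first recall the best known closed-form bound. A new lower bound and two upper bounds follow, and are then combined.

\subsection{Preliminaries}

The capacity $C_N(P)$ is the supremum of the rates achievable over \eqref{eq:model}, with vanishing error probability, by codewords that satisfy $\sum_{k=1}^n|x_k|^2\le nP$. Requiring equality, as in \cite{agrell14}, gives the same capacity: one can append $N$ zeros and a last symbol that carries the unused energy. By Fano's inequality,
\begin{equation}\label{eq:fano}
C_N(P)\le\limsup_{n\to\infty}\frac1n\sup I(\bX_1^n;\bY_1^n),
\end{equation}
where the supremum is over inputs with $\E\|\bX_1^n\|^2\le nP$.

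Shenoy and Sharma \cite[Th.~1]{shenoy17} proved that
\begin{equation}\label{eq:ss}
C_N(P)\ge\max_{0\le p\le P}\ln\left(1+\frac{p}{\PASE+c_N\eta p^3}\right),\qquad
c_N=\frac{(M+1)(M+2)}{M^2}.
\end{equation}
For $p\le P_*$, the factor $c_N$ multiplies the total noise variance by at most $1+(c_N-1)/3\le1+1/(2N)$. Hence
\begin{equation}\label{eq:ss2}
C_N(P)\ge\Cb(P)-\frac1{2N}.
\end{equation}
The right-hand side of \eqref{eq:ss} is below $C_*$ at every power.

\subsection{Lower Bound}

At very high power, the noise hides the transmitted symbol, but the receiver can still estimate $\ln\sigma_k^2$ with an error whose distribution does not depend on the power. The transmitter cannot choose these levels freely, because a strong symbol raises the variance of $M$ consecutive outputs. It can, however, produce any \emph{monotone} sequence of levels. We therefore alternate a rising and a falling ramp of $L$ levels each, and give up the $2N$ outputs at the top.

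The range available for the levels is
\begin{equation}
A\triangleq\ln\left(1+\frac{\eta P^3}{8\PASE}\right)=\ln\left(1+\frac{(P/P_*)^3}{16}\right).
\end{equation}
Let $\Lambda=\Lambda_N(P)$ be the positive solution of
\begin{equation}\label{eq:Lambda}
\Lambda e^{\Lambda}=e^{-1-\gE}\,\frac AN,
\end{equation}
that is, the Lambert $W$ function of the right-hand side.

\begin{theorem}\label{th:lower}
For every $N\ge1$, $P>0$, and integer $L\ge0$,
\begin{equation}\label{eq:ramp}
C_N(P)\ge\frac{L(\ln A-1-\gE)-\ln L!}{L+N}.
\end{equation}
In particular,
\begin{equation}\label{eq:lower}
C_N(P)\ge\Lambda-\frac{2+\ln(1+N\Lambda)}{N(1+\Lambda)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Long ramps lose $\ln L!$ because their levels are sorted, whereas short ramps lose the outputs at the top. The two losses balance near $L=N\Lambda$.

\begin{remark}\label{rem:source}
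For every admissible choice of its parameters, the lower bound of \cite[Th.~3]{agrell14} is at most
\[
C_*+2+\frac{1+\ln\bigl(1+\ln(1+P/P_*)\bigr)}{2N+1}
\]
(Appendix~\ref{app:remarks}). It thus grows at most like $(\ln\ln P)/(2N+1)$, while \eqref{eq:lower} grows like $\ln\ln P$.
\end{remark}

\subsection{Upper Bounds}

Both upper bounds reveal a quantized version of the variances $\{\sigma_k^2\}$ to the receiver and pay for its entropy. To state them, define $\psi(x)\triangleq(1+x)\ln(1+x)-x\ln x$ and
\begin{equation}\label{eq:Edef}
\mc E(y)\triangleq\inf_{\epsilon>0}\left\{2\epsilon^2+2\psi(y/\epsilon)\right\},\qquad
\chi\triangleq\begin{cases}0,&\Gamma\ge16,\\ \ln2,&\Gamma<16.\end{cases}
\end{equation}
The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(x)\le1+\ln(1+x)$. Hence $\mc E$ is nondecreasing, and the choices $\epsilon=1$ and $\epsilon=(y\ln(1/y))^{1/3}$ give
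\begin{equation}\label{eq:Eprop}
\mc E(y)\le4+2\ln(1+y),\qquad
\mc E(y)=O\bigl((y\ln(1/y))^{2/3}\bigr)\quad\text{as }y\to0.
\end{equation}

The first bound is intended for long memory and moderate power.

\begin{theorem}\label{th:upper1}
For every $N\ge1$ and $P>0$,
\begin{equation}\label{eq:upper1}
C_N(P)\le\Cb(P)+\chi+\mc E\left(\frac{\ln(1+2P/P_*)}{2N+1}\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper1}.
\end{IEEEproof}

A transmitter might try to beat $\Cb$ by placing its power at instants where the window average is small. The proof shows that this gives no gain when $\Gamma\ge16$.

\begin{remark}\label{rem:snr}
Some condition on $\Gamma$ is needed for \eqref{eq:upper1} to hold with $\chi=0$. If $\Gamma\le0.3$ and $P\ge2P_*$, then transmission in bursts gives $\liminf_{N\to\infty}C_N(P)\ge\frac13\ln(1+4\Gamma)>C_*$ (Appendix~\ref{app:remarks}).
\end{remark}

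The second bound remains tight at high power. It shows that a mixture of ramps and conventional signaling does essentially no better than the better of the two.

\begin{theorem}\label{th:upper2}
For every $N\ge1$, $P>0$, and integer $m\ge10$,
\begin{equation}\label{eq:upper2}
C_N(P)\le\max\left\{\Lambda,\;\;C_*+\chi+\mc E\left(\frac{3m^2}{2N+1}\right),\;\;9m^2\right\}+\frac{15}m.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper2}.
\end{IEEEproof}

\subsection{Asymptotic Capacity}

Together, the bounds give the main result.

\begin{theorem}\label{th:main}
Let $\Phi\triangleq\max\{\Cb(P),\Lambda_N(P)\}$. There is an absolute constant $c$ such that
\begin{equation}\label{eq:gap}
\Phi-2\le C_N(P)\le\Phi+c
\end{equation}
for all $N\ge1$ and all $P,\PASE,\eta>0$. Moreover, $C_N(P)-\Phi\to0$ along every sequence of such parameters that satisfies one of the following conditions:
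\begin{enumerate}
\item[(i)] $\Lambda_N(P)-C_*\to\infty$;
\item[(ii)] $N\to\infty$, $\Gamma\ge16$, and $\ln(1+P/P_*)=o(N)$;
\item[(iii)] $N\to\infty$ and $\Gamma\to\infty$, with no restriction on $P$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The two questions raised in Sec.~\ref{sec:intro} are answered by the following special cases.

\begin{corollary}\label{cor:power}
For fixed $N\ge1$ and $\PASE,\eta>0$, as $P\to\infty$,
\begin{equation}
C_N(P)=\ln\ln P-\ln\ln\ln P+\ln\frac3N-1-\gE+o(1).
\end{equation}
\end{corollary}
\begin{IEEEproof}
Use case (i), $A=3\ln P+O(1)$, and $W(y)=\ln y-\ln\ln y+o(1)$.
\end{IEEEproof}

\begin{corollary}\label{cor:memory}
For fixed $P,\PASE,\eta>0$ with $\Gamma\ge16$,
\begin{equation}
\lim_{N\to\infty}C_N(P)=\max_{0\le p\le P}\ln\left(1+\frac{p}{\PASE+\eta p^3}\right).
\end{equation}
\end{corollary}
\begin{IEEEproof}
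Use case (ii) and $\Lambda_N(P)\to0$.
\end{IEEEproof}

\subsection{Numerical Results}

The link studied in \cite{agrell14} has $\PASE=4.1\cdot10^{-6}$~W, $\eta=7244~\mathrm{W}^{-2}$, and $N\approx50$. This gives $P_*\approx0.657$~mW, $\Gamma\approx106.8$, and $C_*\approx6.752$ bit/symbol, so $\chi=0$. Table~\ref{tab:bounds} compares \eqref{eq:ss} with \eqref{eq:upper1}. Each upper bound is a direct evaluation of \eqref{eq:Edef} at the stated $\epsilon$.

\begin{table}[h]
\caption{Capacity bounds in bit/symbol, rounded outward.}
\label{tab:bounds}
\centering
\begin{tabular}{c|c|c|c}
\hline
$N$ & Lower bound \eqref{eq:ss}, $P\ge P_*$ & Upper bound, $P=0$~dBm & Upper bound, $P=20$~dBm\\
\hline
$50$ & $6.73$ & $7.56$ \ ($\epsilon=0.30$) & $8.45$ \ ($\epsilon=0.40$)\\
$500$ & $6.75$ & $6.97$ \ ($\epsilon=0.15$) & $7.25$ \ ($\epsilon=0.20$)\\
$5000$ & $6.75$ & $6.81$ \ ($\epsilon=0.08$) & $6.89$ \ ($\epsilon=0.10$)\\
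\hline
\end{tabular}
\end{table}

By \eqref{eq:Lambda}, $\Lambda$ reaches $C_*$ when $A=e^{1+\gE}N(1+\Gamma)\ln(1+\Gamma)$. For this link, that means $\ln(P/P_*)\approx814N$. At physical powers, \eqref{eq:ss} therefore remains the better lower bound, and the new information lies in the upper bounds.

\section{Discussion and Conclusions}\label{sec:conclusions}

For every $N\ge1$, the capacity of the finite-memory GN model is unbounded in the power, and Corollary~\ref{cor:power} gives its growth up to a vanishing term. When $\Gamma\ge16$, the order of the limits matters: letting $N\to\infty$ first and $P\to\infty$ second gives exactly the nonlinear Shannon limit $C_*$. Thus the \emph{decay} of the regular GN capacity is an artifact, as argued in \cite{agrell14}, but the \emph{height} of its peak is meaningful. Indeed, by Theorem~\ref{th:upper1}, when $\Gamma\ge16$ and $N$ is large, exceeding $C_*$ by a fixed amount requires a power that is exponential in $N$.

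These are statements about the model \eqref{eq:model}. The ramps become useful only far outside the range in which it approximates a fiber.

Three questions remain. For $\Gamma<16$, the large-memory capacity is located only to within one bit, and we do not claim that $16$ is the best threshold. When $\Gamma$ is fixed and $\ln P$ is proportional to $N$, our bounds do not meet. Finally, the proof gives $c=902$ in \eqref{eq:gap}, which shows uniformity but is too large for numerical use.

\appendices

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

The case $L=0$ is trivial, so let $L\ge1$. Draw $L$ independent uniform samples from $[0,A]$ and sort them as $\Theta_1\le\dots\le\Theta_L$. The sorted vector is uniform on a simplex, so $h(\bT_1^L)=\ln(A^L/L!)$. Define $S_i\ge0$ by
\[
\PASE+\eta S_i^3=\PASE\,e^{\Theta_i}.
\]
Then $0\le S_1\le\dots\le S_L\le P/2$. With $S_0=0$ and $Q_i=0$ for $i\le0$, set
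\[
Q_i=M(S_i-S_{i-1})+Q_{i-M}\ge0,\qquad i=1,\dots,L.
\]
By induction, $Q_{i-2N}+\dots+Q_i=MS_i$. Splitting the total into groups of $M$ terms gives
\begin{equation}\label{eq:energy}
\sum_{i=1}^LQ_i\le\lceil L/M\rceil\,M\,\frac P2\le(L+2N)\frac P2\le(L+N)P.
\end{equation}

The first half of a block consists of $N$ zeros followed by $\sqrt{Q_1},\dots,\sqrt{Q_L}$. That is, $X_i=\sqrt{Q_{i-N}}$ for $i=1,\dots,L+N$. The second half is an independent copy of the first, sent in reverse order. By \eqref{eq:energy}, every block meets the power constraint. Since blocks begin and end with $N$ zeros, successive blocks form a memoryless vector channel, and the mutual information of one block is achievable \cite[Ch.~7]{gallager68}. The first $L$ outputs depend only on the first half, and the last $L$ outputs only on the second. Hence
\begin{equation}\label{eq:half}
C_N(P)\ge\frac{I(\bT_1^L;\bY_1^L)}{L+N}.
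\end{equation}

For $i\le L$, the window average is $s_i=S_i$, so
\[
T_i\triangleq\ln\frac{|Y_i-X_i|^2}{\PASE}=\Theta_i+\ln|Z_i|^2.
\]
Because $N\ge1$, the symbol $X_i$ is a function of $\bT_1^{i-1}$. Thus $T_i$ is a function of $(Y_i,\bT_1^{i-1})$, and
\[
h(\Theta_i\mid\bY_1^L,\bT_1^{i-1})\le h(\Theta_i-T_i)=h(|Z_i|^2)-\E\ln|Z_i|^2=1+\gE.
\]
The chain rule gives $I(\bT_1^L;\bY_1^L)\ge\ln(A^L/L!)-L(1+\gE)$, and \eqref{eq:ramp} follows from \eqref{eq:half}.

To obtain \eqref{eq:lower}, put $\mu=N\Lambda$ and $L=\lfloor\mu\rfloor$. By \eqref{eq:Lambda}, $\ln A-1-\gE=\Lambda+\ln\mu$, so the right-hand side of \eqref{eq:ramp} equals
\[
\Lambda+\frac{\ln(e^{-\mu}\mu^L/L!)}{L+N}.
\]
The function $e^{-x}x^L$ decreases on $[L,L+1]$, and $j!\le e\,j^{j+1/2}e^{-j}$ for $j\ge1$. Therefore
\[
\frac{e^{-\mu}\mu^L}{L!}\ge\frac{e^{-(L+1)}(L+1)^{L+1}}{(L+1)!}\ge\frac1{e\sqrt{1+\mu}}.
\]
Since $2(L+N)\ge N+\mu$, this proves \eqref{eq:lower}.

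\section{Proof of Theorem~\ref{th:upper1}}\label{app:upper1}

In this and all later appendices, inputs and outputs are scaled so that $P_*=1$. Then
\begin{equation}\label{eq:g}
\sigma_k^2=\frac{g(s_k)}\Gamma,\qquad g(s)\triangleq\frac{2+s^3}3\ge\max\left\{\frac23,\;s,\;\frac{s^3}3\right\}.
\end{equation}
We write $p_k=|x_k|^2$ and $t_k=p_k/s_k$, with $t_k=0$ if $p_k=0$. These letters stay lowercase when the input is random.

The first lemma is deterministic. Its first inequality is the familiar clique-cover bound for such ratios (see \cite{mannor11} for a version on general graphs). Sums of a similar form are studied in connection with Shapiro's cyclic inequality \cite{sadov22}.

\begin{lemma}\label{lem:window}
For every nonnegative sequence $\{p_k\}$ and every interval $\mc J$ of $n$ integers,
\[
\sum_{k\in\mc J}t_k\le2n+M,\qquad \sum_{k\in\mc J}t_k^{1/3}\le n+N.
\]
\end{lemma}
\begin{IEEEproof}
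Cut $\mc J$ into $\lceil n/(N+1)\rceil$ intervals of at most $N+1$ indices. Each lies in the window of each of its members, and so contributes at most $M$ to $\sum t_k$. This gives the first inequality.

For the second, set $p_k=0$ outside $\mc J$, which does not decrease $t_k$ on $\mc J$. Next, repeat $\mc J$ followed by $N$ zeros periodically, which does not change $t_k$ on $\mc J$. By adding a constant to all terms and letting it tend to zero, it suffices to show that $\sum t_k^{1/3}\le n'$ over one period of a positive sequence with period $n'=n+N$. Sums over $k$ below run over one period.

For an interval $\mc I$ of $N+1$ indices, let $p(\mc I)=\sum_{i\in\mc I}p_i$. Define
\[
f_k=\frac1{(N+1)^2}\sum_{\mc I\ni k}p(\mc I)=\sum_{|d|\le N}\frac{N+1-|d|}{(N+1)^2}\,p_{k+d},\qquad v_k=\frac{p_k}{f_k}.
\]
Convexity of $1/x$ gives $v_k\le\sum_{\mc I\ni k}p_k/p(\mc I)$. Summing over $k$ and exchanging the sums yields
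\begin{equation}\label{eq:vsum}
\sum_kv_k\le n'.
\end{equation}
The weights $\omega_d=2/M-(N+1-|d|)/(N+1)^2$, $|d|\le N$, are positive, even in $d$, and sum to one. They satisfy $2s_k=f_k+\sum_d\omega_dp_{k+d}$. By convexity of $x^{-1/3}$,
\[
t_k^{1/3}\le\sum_d\omega_d\left(\frac2{1/v_k+p_{k+d}/p_k}\right)^{1/3}.
\]
For $v,y>0$, the Cauchy--Schwarz inequality gives $(1/v+y)(v+1)\ge(1+\sqrt y)^2$. With the arithmetic--geometric mean (AM--GM) inequality,
\[
\left(\frac2{1/v+y}\right)^{1/3}\le\left(\frac{v+1}2\right)^{1/3}\left(\frac2{1+\sqrt y}\right)^{2/3}\le\frac{v+1}6+\frac43\cdot\frac1{1+\sqrt y}.
\]
Consequently,
\[
\sum_kt_k^{1/3}\le\sum_k\frac{v_k+1}6+\frac43\sum_{k,d}\omega_d\frac{\sqrt{p_k}}{\sqrt{p_k}+\sqrt{p_{k+d}}}.
\]
The first sum is at most $n'/3$ by \eqref{eq:vsum}. The double sum equals $n'/2$, as is seen by pairing $(k,d)$ with $(k+d,-d)$. The total is at most $n'$.
\end{IEEEproof}

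The next lemma allows arbitrary inputs around the observed interval, so that it can be reused in Appendix~\ref{app:upper2}.

\begin{lemma}\label{lem:interval}
Let $\mc J$ be an interval of $n\ge1$ integers and $\mc J^+$ the union of their windows. If $P>0$ and the random input $\bX$ satisfies $\E\sum_{i\in\mc J^+}p_i\le(n+2M)P$, then
\[
I(\bX;\bY_{\mc J})\le n\bigl(\Cb(P)+\chi\bigr)+2M+(n+2M)\,\mc E\left(\frac{\ln(1+2P)}M\right).
\]
\end{lemma}
\begin{IEEEproof}
We may assume that $\bX$ vanishes outside $\mc J^+$. Fix $\epsilon>0$.

\emph{Side information.} Cover $\mc J^+$ with $\lceil n/M\rceil+1\le(n+2M)/M$ adjacent blocks of length $M$. Every window is a suffix of one block followed by a possibly empty prefix of the next, a decomposition known from running-maximum filters \cite{vanherk92}. For each prefix and each suffix of each block, let $a$ be its energy divided by $M$, and record $\lfloor\ln(1+2a)/\epsilon\rfloor$. Let $\bV$ be the list of these integers.

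Consider a block with expected energy $Mb$. Its $M$ prefix records are nondecreasing. Their increments, starting from zero, are nonnegative integers whose means add up to at most $\ln(1+2b)/\epsilon$, by Jensen's inequality. A nonnegative integer variable with mean $x$ has entropy at most $\psi(x)$. By concavity, the prefix records thus have entropy at most $MF(b)$, where $F(b)=\psi\bigl(\ln(1+2b)/(\epsilon M)\bigr)$. The same holds for the suffix records. The function $F$ is concave and increasing with $F(0)=0$, and the values $b$ of all blocks add up to at most $(n+2M)P/M$. Hence
\begin{equation}\label{eq:HV}
H(\bV)\le2(n+2M)F(P).
\end{equation}

\emph{Reduction to a power allocation.} For $k\in\mc J$, we have $1+s_k=\frac12(1+2a)+\frac12(1+2a')$, where $a$ and $a'$ belong to a suffix and a prefix. Thus $\bV$ confines $\ln(1+s_k)$ to an interval of length $\epsilon$. Since
\[
\frac{d\ln g(s)}{d\ln(1+s)}=\frac{3s^2(1+s)}{2+s^3}\le4,
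\]
it confines $\ln\sigma_k^2$ to an interval of length $4\epsilon$. Hoeffding's lemma \cite{hoeffding63} states that $\ln\E e^T\le\E T+D^2/8$ if $T$ takes values in an interval of length $D$. Therefore
\begin{equation}\label{eq:hoeffding}
\ln\E[\sigma_k^2\mid\bV]\le\E[\ln\sigma_k^2\mid\bV]+2\epsilon^2.
\end{equation}

Let $\hat p_k=\E[p_k\mid\bV]$, and form $\hat s_k$ and $\hat t_k$ from $\{\hat p_k\}$ as $s_k$ and $t_k$ are formed from $\{p_k\}$. Then $\hat s_k=\E[s_k\mid\bV]$, and convexity gives $\E[\sigma_k^2\mid\bV]\ge g(\hat s_k)/\Gamma$. The outputs are independent given $\bX$, with $h(Y_k\mid\bX)=\E\ln(\pi e\sigma_k^2)$. The Gaussian maximum-entropy bound gives $h(Y_k\mid\bV)\le\E\ln\bigl(\pi e(\hat p_k+\E[\sigma_k^2\mid\bV])\bigr)$. Together with \eqref{eq:hoeffding}, these facts yield
\begin{equation}\label{eq:alloc}
I(\bX;\bY_{\mc J})\le H(\bV)+I(\bX;\bY_{\mc J}\mid\bV)\le H(\bV)+2n\epsilon^2+\E\sum_{k\in\mc J}\ln(1+\hat u_k),
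\end{equation}
where $\hat u_k=\Gamma\hat p_k/g(\hat s_k)$.

Put $P_0=\min\{P,1\}$ and $r=\Gamma P_0/g(P_0)\le\Gamma$, so that $\Cb(P)=\ln(1+r)$. In view of \eqref{eq:HV} and \eqref{eq:alloc}, the lemma follows by optimizing over $\epsilon$ once we show
\begin{equation}\label{eq:goal}
\E\sum_{k\in\mc J}\ln(1+\hat u_k)\le n\bigl(\ln(1+r)+\chi\bigr)+2M.
\end{equation}

\emph{The case $\Gamma<16$.} If $P\le1$, then \eqref{eq:g} and $g(P)\le1$ give $\hat u_k\le\frac32r\hat p_k/P$. If $P\ge1$, then $\hat u_k\le r\hat t_k$. By the power constraint and Lemma~\ref{lem:window}, respectively, $\E\sum_{\mc J}\hat u_k\le2r(n+2M)$ in both cases. The tangent bound $\ln(1+u)\le\ln(1+2r)+(u-2r)/(1+2r)$ now gives \eqref{eq:goal}.

\emph{The case $\Gamma\ge16$.} Let $\kappa=P_0^3/g(P_0)$ and $\nu=1+2\kappa$. Note that $0<\kappa\le r/\Gamma\le1$, and that $\kappa=1$ if $P\ge1$. By AM--GM,
\[
\frac{g(s)}{g(P_0)}=1-\frac\kappa3+\frac\kappa3\left(\frac s{P_0}\right)^3\ge\left(\frac s{P_0}\right)^{\kappa}.
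\]
A second application of AM--GM gives
\begin{equation}\label{eq:z}
\hat u_k\le r\left(\frac{\hat p_k}{P_0}\right)^{1-\kappa}\hat t_k^{\,\kappa}\le rz_k^{\nu},\qquad
z_k\triangleq\frac{(1-\kappa)\hat p_k/P_0+3\kappa\,\hat t_k^{\,1/3}}{\nu}.
\end{equation}

We claim that $\phi(z)=\ln(1+rz^\nu)$ lies below its tangent at $z=1$ for all $z\ge0$. The function
\[
G(x)=\int_0^1\ln(1+xy)\,dy=(1+1/x)\ln(1+x)-1
\]
is concave and increasing, with $G(0)=0$ and $G(16)=\frac{17}{16}\ln17-1>2$. Hence $G(r)\ge(r/\Gamma)G(\Gamma)\ge2\kappa$, which is equivalent to $\phi(1)\ge\phi'(1)$. The tangent is thus at least $\phi(0)=0$ at $z=0$. Next, $\phi''(z)$ has the sign of $\nu-1-rz^\nu$, so $\phi$ is strictly convex on some $[0,z_0]$ and concave on $[z_0,\infty)$. We must have $z_0<1$, since otherwise strict convexity would give $\phi(1)<\phi'(1)$. The tangent therefore dominates $\phi$ on $[z_0,\infty)$ and at both ends of $[0,z_0]$. By convexity it dominates on all of $[0,z_0]$, which proves the claim.

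By the claim and \eqref{eq:z},
\[
\ln(1+\hat u_k)\le\ln(1+r)+\frac r{1+r}\left[(1-\kappa)\left(\frac{\hat p_k}{P_0}-1\right)+3\kappa\bigl(\hat t_k^{\,1/3}-1\bigr)\right].
\]
Sum over $\mc J$ and take expectations. The first term in the bracket contributes at most $2M(1-\kappa)$, since either $\kappa=1$ or $P_0=P$. The second contributes at most $3\kappa N\le2M\kappa$, by Lemma~\ref{lem:window}. This proves \eqref{eq:goal}.
\end{IEEEproof}

Theorem~\ref{th:upper1} follows from \eqref{eq:fano} and Lemma~\ref{lem:interval} with $\mc J=\{1,\dots,n\}$.

\section{Proof of Theorem~\ref{th:upper2}}\label{app:upper2}

Let $U$ be the maximum in \eqref{eq:upper2} and let $\delta=1/m$. Let $\bX$ be supported on $\{1,\dots,n\}$ with $\E\|\bX\|^2\le nP$. We give the receiver all outputs on $\mc K=\{1-N,\dots,n+N\}$ and write $\bar n=n+2N$. Outside $\mc K$, $s_k=0$. We will construct a discrete function $\bV$ of $\bX$ and use
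\begin{equation}\label{eq:split}
I(\bX;\bY_{\mc K})\le H(\bV)+I(\bX;\bY_{\mc K}\mid\bV).
\end{equation}

\subsection{Quantizing the Variance}

Let $\ell=\lceil M/m\rceil\le1+2N\delta$ and $w=M-\ell$. Then
\begin{equation}\label{eq:w}
w\ge2N(1-\delta),\qquad w+1\ge0.9M.
\end{equation}
Define
\[
b_i=\frac{p_i+\dots+p_{i+\ell-1}}M,\qquad o_k=\max_{0\le d\le w}b_{k-N+d}.
\]
A window can be covered by $m$ of its subintervals of length $\ell$, so $o_k\le s_k\le mo_k$. Each $b_i$ enters the maximum for $w+1$ consecutive values of $k$. Hence
\begin{equation}\label{eq:plateau}
\text{every $k$ lies in an interval of $w+1$ indices $k'$ on which $o_{k'}\ge o_k$.}
\end{equation}

Set $V_k=\lfloor(\ln o_k)/m^2\rfloor$ if $o_k\ge e^{2m^2}$, and $V_k=0$ otherwise. Let $\bV=(V_k)_{k\in\mc K}$ and $\alpha_j=6m\Gamma e^{-2jm^2}$. We call $k\in\mc K$
\begin{itemize}
\item \emph{low} if $V_k=0$;
\item \emph{medium} if $V_k=j\ge2$ and $\alpha_j\ge1$;
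\item \emph{high} if $V_k=j\ge2$ and $\alpha_j<1$.
\end{itemize}
If $k$ is low, then $s_k\le B\triangleq me^{2m^2}$. If $V_k=j\ge2$, then $e^{jm^2}\le s_k\le me^{(j+1)m^2}$. Since $g(ys)\le y^3g(s)$ for $y\ge1$, the value $\ln\sigma_k^2$ then lies in a fixed interval $\mc T_j$ of length $D=3m^2+3\ln m$. In addition, by \eqref{eq:g},
\begin{equation}\label{eq:u}
u_k\triangleq\frac{p_k}{\sigma_k^2}\le\frac{3\Gamma t_k}{s_k^2}\le\frac{\alpha_j\delta t_k}2.
\end{equation}

\subsection{The Conditional Mutual Information}

Condition on $\bV=\bv$. This changes the input distribution but not the channel law. Since the outputs are independent given $\bX$, the mutual information is at most the sum of one term for each low run and one term for each remaining index.

\emph{Low runs.} For a low run $\mc J$, the set $\mc J^+$ is covered by at most $(|\mc J|+2M)/M$ windows centered in $\mc J$, each of energy at most $MB$. Lemma~\ref{lem:interval} thus applies with $B$ in place of $P$. We have $\ln(1+2B)\le3m^2$, and \eqref{eq:Eprop} with $M\ge3$ gives
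\begin{equation}\label{eq:Em}
\mc E(3m^2/M)\le4+2\ln(1+m^2)\le2m-1.
\end{equation}
Therefore
\begin{equation}\label{eq:low}
I(\bX;\bY_{\mc J}\mid\bV=\bv)\le|\mc J|\,U+4Mm.
\end{equation}

For the other indices, we use the duality bound \cite{lapidoth03}: $I(\bX;Y_k\mid\bV=\bv)\le\E[K_k\mid\bV=\bv]$, where $K_k$ is the relative entropy of $\mc{CN}(X_k,\sigma_k^2)$ with respect to any fixed output distribution. Write $j=v_k$.

\emph{Medium indices.} Choose the output distribution $\mc{CN}(0,\tau)$ with $\tau=(1+\alpha_j)\exp(\max\mc T_j)$. By \eqref{eq:u} and $\alpha_j\ge1$,
\begin{equation}\label{eq:medium}
K_k=\ln\frac\tau{\sigma_k^2}-1+\frac{\sigma_k^2(1+u_k)}\tau\le D+\ln(2\alpha_j)+\delta t_k.
\end{equation}

\emph{High indices.} Choose the output density
\[
\frac{\exp\bigl(-\delta\operatorname{dist}(\ln|y|^2,\mc T_j)\bigr)}{\pi|y|^2\,(D+2m)},\qquad y\in\mathbb C.
\]
Fix the input and let $\xi=\ln(|Y_k|^2/\sigma_k^2)$. Since $\ln\sigma_k^2\in\mc T_j$,
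\[
K_k\le\ln(D+2m)-1+\E\xi+\delta\,\E|\xi|.
\]
The variable $e^\xi$ is distributed as $|\sqrt{u_k}+Z_k|^2$. This is a gamma variable with random shape $J+1$, where $J$ is Poisson with mean $u_k$. Hence $\E\xi=-\gE+\E\sum_{i=1}^J1/i\le-\gE+u_k$. The density of $Z_k$ is at most $1/\pi$, so $\Pr\{\xi<-x\}\le e^{-x}$. The negative part of $\xi$ thus has mean at most $1$, and $\E|\xi|\le u_k+2$. Using $D+2m\le3m^2(1+2\delta)$, \eqref{eq:u}, and $\alpha_j<1$, we obtain
\begin{equation}\label{eq:high}
K_k\le\ln(3m^2)-1-\gE+4\delta+\delta t_k.
\end{equation}

\subsection{The Entropy of the Side Information}

Let $V'_k=V_k$ if $k$ is high, and $V'_k=0$ for all other integers $k$. Both $V_k$ and $V'_k$ are nondecreasing functions of $o_k$. A \emph{peak} is a run of equal positive values of $V'$ whose two neighbors are both smaller. By \eqref{eq:plateau}, every peak has at least $w+1$ indices, and so does every run of non-low indices.

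Let $\mc P$ be the set of first indices of the peaks. Let $n_{\mathrm l}$, $n_{\mathrm m}$, and $n_{\mathrm h}$ count the low, medium, and high indices, and let $R$ count the low runs. A non-low run either contains a peak or is entirely medium, so
\begin{equation}\label{eq:runs}
R\le1+|\mc P|+\frac{n_{\mathrm m}}{w+1}.
\end{equation}
The sequence $V'$ is nondecreasing before the first peak and nonincreasing after the last. Between two consecutive peaks, it is first nonincreasing and then nondecreasing. Therefore
\begin{equation}\label{eq:tv}
\sum_k|V'_k-V'_{k-1}|\le2\sum_{k\in\mc P}V_k.
\end{equation}

Define
\[
\beta=3m^2(1-2\delta)\,e^{-1-\gE-U},\qquad \lambda=-\ln\bigl((1-3\delta)(1-e^{-\beta})\bigr).
\]
Since $U\ge9m^2$, we have $\beta\le\delta$. Also, $\beta e^{-\beta}\le1-e^{-\beta}\le\beta$, and for $\delta\le0.1$ we have $-\ln(1-2\delta)\le3\delta$ and $-\ln(1-3\delta)\le4\delta$. It follows that
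\begin{equation}\label{eq:lambda}
U-\ln(3m^2)\le\lambda\le U-\ln(3m^2)+1+\gE+8\delta.
\end{equation}

We describe $\bV$ from left to right by instructions to a decoder. The decoder holds a register, initially zero, and a direction, initially up.
\begin{center}
\begin{tabular}{l|l|l}
\hline
Instruction & Weight & Action\\
\hline
run$(d)$, $d\ge1$ & $\delta^2e^{-\delta d}$ & write $d$ zeros; set the register to zero\\
level$(j)$, $j\ge2$ & $\delta\,2^{-j}$ & write $j$; set the register to zero\\
step$(d)$, $d\ge0$ & $e^{-\lambda-\beta d}$ & move the register by $d$ in the current direction; write it\\
turn & $\delta$ & reverse the direction; if it is now down, write the register $w$ times\\
\hline
\end{tabular}
\end{center}
The step weights sum to $1-3\delta$, and each other type sums to at most $\delta$. The total weight is thus at most one.

Each low run is encoded by one run instruction, and each medium index by a level instruction. A turn follows the first index of each peak and writes the next $w$ values. Another turn precedes the first subsequent strict increase of $V'$, if there is one. Every high index $k$ that is not written by a turn is encoded by step$(|V'_k-V'_{k-1}|)$. The monotonicity noted before \eqref{eq:tv} ensures that the direction is always correct. There are at most $2|\mc P|$ turns and exactly $n_{\mathrm h}-w|\mc P|$ steps.

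A description ends as soon as $\bar n$ values have been written, so the descriptions are prefix-free. Hence the products of their weights sum to at most one. Let $\mc L(\bv)$ be the negative logarithm of this product for the description of $\bv$. Then $H(\bV)\le\E\mc L(\bV)$, and by \eqref{eq:tv},
\begin{equation}\label{eq:length}
\mc L(\bv)\le\delta n_{\mathrm l}+2R\ln m+\sum_{k\text{ medium}}(\ln m+v_k\ln2)+\lambda n_{\mathrm h}+\sum_{k\in\mc P}(2\beta v_k+2\ln m-w\lambda).
\end{equation}

\subsection{Collecting the Terms}

Add \eqref{eq:low}, \eqref{eq:medium}, \eqref{eq:high}, and \eqref{eq:length}. The terms $\delta t_k$ total at most $\delta(2\bar n+M)$, by Lemma~\ref{lem:window}. Each low run carries an overhead of $4Mm+2\ln m\le5Mm$. By \eqref{eq:runs}, \eqref{eq:w}, and $M\le3N$, these overheads total at most
\[
5Mm+15Nm\,|\mc P|+6m\,n_{\mathrm m}.
\]
We charge $15Nm$ to each peak and $6m$ to each medium index. The remaining contributions are as follows.

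A low index contributes at most $U+\delta$. A high index contributes at most $\lambda+\ln(3m^2)-1-\gE+4\delta\le U+12\delta$, by \eqref{eq:lambda}. A medium index with $v_k=j\ge2$ contributes at most
\[
\ln m+j\ln2+D+\ln(2\alpha_j)+6m\le\ln\Gamma-m^2+6m+5\ln m+\ln48\le C_*\le U,
\]
where we used $m\ge10$.

A peak starting at $k$ contributes in addition $2\beta V_k+2\ln m+15Nm-w\lambda$. To bound this, note that
\[
m^2V_k\le\ln s_k\le\ln P+\frac{s_k}P,\qquad 3\ln P\le A+\ln16\le Ne^{1+\gE}Ue^U+3,
\]
where the last step uses \eqref{eq:Lambda} and $\Lambda\le U$. With the definition of $\beta$ and $2\beta/m^2\le\delta$, this gives
\[
2\beta V_k\le2(1-2\delta)NU+2+\delta s_k/P.
\]
By \eqref{eq:w} and \eqref{eq:lambda}, $w\lambda\ge2N(1-\delta)\bigl(U-\ln(3m^2)\bigr)$. The additional contribution of the peak is therefore at most
\[
2N\bigl(-\delta U+7.5m+1+\ln(3m^3)\bigr)+\delta s_k/P\le\delta s_k/P,
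\]
because $\delta U\ge9m$ and $1+\ln(3m^3)\le1.5m$ for $m\ge10$.

Finally, $\E\sum_ks_k=\E\|\bX\|^2\le nP$. Taking expectations and using \eqref{eq:split},
\[
I(\bX;\bY_{\mc K})\le\bar n(U+12\delta)+\delta(2\bar n+M)+\delta n+5Mm.
\]
Dividing by $n$ and applying \eqref{eq:fano} gives $C_N(P)\le U+15\delta$.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

The loss in \eqref{eq:lower} is at most $(2+\ln y)/y$, where $y=N(1+\Lambda)\ge1$. It is thus at most $2$, and it tends to zero if $N\to\infty$ or $\Lambda\to\infty$. Together with \eqref{eq:ss2}, this gives the left inequality in \eqref{eq:gap}. It also gives $\liminf(C_N(P)-\Phi)\ge0$ in all three cases; in case (i), we use that $\Phi=\Lambda$ eventually.

If $P\le P_*$, then Theorem~\ref{th:upper1} and \eqref{eq:Eprop} give $C_N(P)\le\Phi+6$. If $P\ge P_*$, then $\Cb(P)=C_*$, and Theorem~\ref{th:upper2} with $m=10$ and \eqref{eq:Em} give $C_N(P)\le\Phi+902$. This proves \eqref{eq:gap}.

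It remains to show that $\limsup(C_N(P)-\Phi)\le0$. In case (ii), this is immediate from Theorem~\ref{th:upper1} and \eqref{eq:Eprop}. The same argument covers the terms with $P\le P_*$ in case (iii).

For the rest, fix $m\ge10$. In case (i), \eqref{eq:Em} shows that the maximum in \eqref{eq:upper2} eventually equals $\Lambda$. In case (iii) with $P\ge P_*$, we eventually have $\chi=0$ and $C_*\ge9m^2$, and moreover $\mc E(3m^2/M)\to0$. The maximum is then $\Phi+o(1)$. In both cases, $\limsup(C_N(P)-\Phi)\le15/m$. Letting $m\to\infty$ completes the proof.

\section{Proofs of Remarks~\ref{rem:source} and~\ref{rem:snr}}\label{app:remarks}

\emph{Remark~\ref{rem:source}.} By \cite[App.~D]{agrell14}, the bound in \cite[Th.~3]{agrell14} equals $I(\bX;\bY)/M$ for one block of $M$ symbols. All outputs of that block have the same window average $s=\|\bX\|^2/M$, with $\E s=P$, and hence the same noise variance $\sigma^2$. Let $V=\lfloor\ln(1+s)\rfloor$. Then
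\[
H(V)\le\psi\bigl(\ln(1+P)\bigr)\le1+\ln\bigl(1+\ln(1+P)\bigr).
\]
By \eqref{eq:g}, $s\le\Gamma\sigma^2$, so $h(\bY\mid V)\le M\,\E\ln\bigl(\pi e(1+\Gamma)\E[\sigma^2\mid V]\bigr)$. Inequality \eqref{eq:hoeffding} holds here with $\epsilon=1$, and gives $I(\bX;\bY\mid V)\le M(C_*+2)$. Adding $H(V)$ and dividing by $M$ proves the remark.

\emph{Remark~\ref{rem:snr}.} Send bursts of $b=\lceil N/2\rceil$ independent $\mc{CN}(0,M/b)$ symbols, separated by $N$ zeros, and discard the outputs between bursts. The average power is $M/(N+b)<2$. The window of a burst symbol contains its whole burst and no part of another one, so the bursts form a memoryless vector channel. Within a burst, $\E s_k^3=(b+1)(b+2)/b^2$, and hence $\E g(s_k)\to1$ as $N\to\infty$.

The noise is uncorrelated with the input. Bounding $h(X_k\mid Y_k)$ by the entropy of a Gaussian variable whose variance is the linear minimum mean-square error gives
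\[
C_N(P)\ge\frac b{N+b}\ln\left(1+\frac{\Gamma M}{b\,\E g(s_k)}\right)\longrightarrow\frac13\ln(1+4\Gamma).
\]
This limit exceeds $\ln(1+\Gamma)$ whenever $3\Gamma+\Gamma^2<1$, and in particular for $\Gamma\le0.3$.

\end{document}
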